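\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\title[Local stability in an HIV/AIDS model]{A short proof of local stability of the endemic equilibrium in the Silva--Torres HIV/AIDS model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 92D30; Secondary: 34D20, 34D23}

\keywords{Human immunodeficiency virus, treatment, SICA model, standard incidence, endemic equilibrium, stability}


\begin{document}

\begin{abstract}
We consider the HIV-only sub-model of the TB-HIV/AIDS coinfection model of Silva and Torres, which has standard incidence and AIDS-induced mortality. Using center manifold theory, they showed that its endemic equilibrium is locally asymptotically stable when the basic reproduction number $R_1$ is slightly above one. We give an elementary proof that is valid for every $R_1>1$. It consists of one linear balance law and one comparison of real parts. Short proofs of their other two theorems, on persistence of the population and on global stability of the disease-free equilibrium for $R_1<1$, are included.
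\end{abstract}

\maketitle


\section{Introduction}

Antiretroviral therapy (ART) has turned infection by the human immunodeficiency virus (HIV) into a chronic condition for many patients \cite{Deeks}. Mortality from acquired immunodeficiency syndrome (AIDS) nevertheless remains substantial. UNAIDS figures for 2017, quoted in \cite{Lotfi}, record 36.9 million people living with HIV, 21.7 million on ART, and 940\,000 deaths. It is thus natural to study models that have both a treated class and a population size that responds to the disease.

Silva and Torres \cite{ST2015} introduced such a model, now called the SICA model, as the HIV-only part of a model for coinfection with tuberculosis (TB). The three theorems proved in their paper all concern this sub-model. The first two give uniform persistence of the population \cite[Theorem~3.1]{ST2015} and global stability of the disease-free equilibrium when the basic reproduction number $R_1$ is below one \cite[Theorem~3.6]{ST2015}. The third, which we regard as the main one, states that the endemic equilibrium, which exists for $R_1>1$, is locally asymptotically stable when $R_1$ is near one \cite[Theorem~3.8]{ST2015}. Its proof rests on the center manifold criterion of Castillo-Chavez and Song \cite{CCS} (see also \cite{vdDW}). It requires left and right null vectors of a Jacobian matrix, the second derivatives of the vector field, and the signs of two bifurcation coefficients.

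Later works treat all reproduction numbers above one by Lyapunov functions, after removing the AIDS-induced mortality \cite{STprep} or replacing the incidence by one that does not involve the total population \cite{Lotfi,STglobal}. Lyapunov functions of this type for multistage models are found in \cite{GL,GLS}. For the original model, the restriction to $R_1$ near one is kept in \cite[Theorem~2.5]{STprep} and in the survey \cite[Theorem~4.5]{STsurvey}, and we know of no work that removes it.

Here we prove local asymptotic stability of the endemic equilibrium of the original SICA model for every $R_1>1$ (Theorem~\ref{thm:main}). The only tool is the principle of linearized stability, and we compute no determinant and no second derivative. Two of the ideas are classical. Comparing an eigenvector with the endemic equilibrium is the technique of Hethcote and Thieme \cite{HT}, which goes back to Krasnosel'skii. Sign arguments for the characteristic equation of HIV models with variable population size were used by Thieme and Castillo-Chavez \cite{TCC}; see also \cite{FT}. What we add is the balance law \eqref{eq:W}, which fixes the sign of the one term that the comparison does not control.

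Section~\ref{sec:model} recalls the model. The three theorems are proved in Section~\ref{sec:analysis}, in the order of \cite{ST2015} and without using any result of that paper. The main one occupies Sections~\ref{sec:existence} and~\ref{sec:local}, and does not depend on the other two. Section~\ref{sec:final} indicates what is left open.


\section{Model formulation and basic properties}
\label{sec:model}

There are four compartments: susceptible individuals ($S$), infected individuals without AIDS symptoms ($I$), individuals with AIDS ($A$), and treated individuals in the chronic stage ($C$). Put
\[
N=S+I+A+C,\qquad \sigma=\frac SN,\qquad B=B(I,A,C)=\beta\,(I+\eta_AA+\eta_CC),
\]
so that new infections occur at the rate $\sigma B$. The HIV-only model of \cite{ST2015} is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot S=\Lambda-\sigma B-\mu S,\\
\dot I=\sigma B-k_II+\alpha A+\omega C,\\
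\dot A=\rho I-k_AA,\\
\dot C=\phi I-k_CC,
\end{cases}
\end{equation}
where
\[
k_I=\rho+\phi+\mu,\qquad k_A=\alpha+d+\mu,\qquad k_C=\omega+\mu.
\]
Here $\Lambda$ is the recruitment rate, $\mu$ and $d$ are the natural and AIDS-induced death rates, $\beta$ is the contact rate, $\eta_A$ and $\eta_C$ measure relative infectiousness, and $\rho,\phi,\alpha,\omega$ are transfer rates. The symbols $I,C,\beta,\rho,\alpha,\omega,d$ stand for $I_H,C_H,\beta_2,\rho_1,\alpha_1,\omega_1,d_A$ of \cite{ST2015}. Throughout, $\Lambda$ and $\mu$ are positive and all other parameters are non-negative.

Define the positive constants
\[
m=1+\frac{\rho}{k_A}+\frac{\phi}{k_C},\qquad
D=k_I-\frac{\alpha\rho}{k_A}-\frac{\omega\phi}{k_C}=\mu m+\frac{d\rho}{k_A},
\]
and let
\[
R_1=\frac{\beta}{D}\left(1+\frac{\eta_A\rho}{k_A}+\frac{\eta_C\phi}{k_C}\right).
\]
Multiplying numerator and denominator by $k_Ak_C$ gives the basic reproduction number of \cite{ST2015}, with $N$ at its disease-free value $\Lambda/\mu$.

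\subsection{Positivity and boundedness of solutions}

We work in $X=\R^4_+\setminus\{0\}$. The vector field is smooth where $N>0$, and on $X$ each of its components is non-negative when the corresponding variable vanishes. Solutions starting in $X$ therefore remain non-negative. They satisfy
\begin{equation}
\label{eq:N}
\Lambda-(\mu+d)N\le \dot N=\Lambda-\mu N-dA\le\Lambda-\mu N,
\end{equation}
so $N$ stays bounded and bounded away from zero. Hence they exist and lie in $X$ for all $t\ge0$.


\section{Analysis of the model}
\label{sec:analysis}

\subsection{Persistence}

In \cite[Theorem~3.1]{ST2015} the contact rate is a function $\beta(N)\ge0$, continuously differentiable for $N>0$. The preceding paragraph applies to that case too, because the incidence does not appear in \eqref{eq:N}.

\begin{theorem}
With a constant contact rate, or with $\beta(N)$ as above, every solution of \eqref{eq:model} in $X$ satisfies $\liminf_{t\to\infty}N(t)\ge\Lambda/(\mu+d)$.
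\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:N} gives $N(t)\ge\frac{\Lambda}{\mu+d}\left(1-e^{-(\mu+d)t}\right)$.
\end{proof}

From now on $\beta$ is constant, as in the other two theorems of \cite{ST2015}.

\subsection{Global stability of the disease-free equilibrium}

We use a linear Lyapunov function, a standard device (cf.\ \cite{STprep,STglobal}).

\begin{theorem}
If $R_1<1$, then $\Sigma_0=(\Lambda/\mu,0,0,0)$ is globally asymptotically stable in $X$.
\end{theorem}

\begin{proof}
Let $L=I+pA+qC$, where
\[
p=\frac{\alpha+\beta\eta_A+\varepsilon}{k_A},\qquad
q=\frac{\omega+\beta\eta_C+\varepsilon}{k_C},\qquad
\varepsilon=\frac{(1-R_1)D}{m}>0.
\]
We have $\beta-k_I+p\rho+q\phi=(R_1-1)D+\varepsilon(m-1)=-\varepsilon$. Since $\sigma\le1$, it follows that
\[
\dot L\le-\varepsilon(I+A+C)\le-\kappa L,\qquad \kappa=\varepsilon/\max\{1,p,q\}.
\]
Thus $L(t)\le L(0)e^{-\kappa t}$, and the equality in \eqref{eq:N} yields
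\[
\left|N(t)-\frac\Lambda\mu\right|\le\left|N(0)-\frac\Lambda\mu\right|e^{-\mu t}
+\frac{d}{p}\,L(0)\int_0^te^{-\mu(t-u)-\kappa u}\,\mathrm{d}u.
\]
The integral is at most $1/\mu$ and tends to zero. These two estimates give both stability and global attraction.
\end{proof}

\subsection{Existence of an endemic equilibrium}
\label{sec:existence}

At an equilibrium, the last two equations of \eqref{eq:model} say that $A=\rho I/k_A$ and $C=\phi I/k_C$. Then $N=S+mI$ and $B=R_1DI$, and the second equation reads $(R_1\sigma-1)DI=0$. For an endemic equilibrium, meaning one in $X$ with $I>0$, the first two equations are therefore equivalent to
\[
\mu S+DI=\Lambda,\qquad (R_1-1)S=mI.
\]
Solving this linear system gives the next statement.

\begin{lemma}
System \eqref{eq:model} has an endemic equilibrium $\Sigma_H=(S^*,I^*,A^*,C^*)$ if and only if $R_1>1$. It is then unique, with
\[
S^*=\frac{\Lambda m}{\mu m+(R_1-1)D},\qquad I^*=\frac{(R_1-1)S^*}{m},\qquad
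A^*=\frac{\rho I^*}{k_A},\qquad C^*=\frac{\phi I^*}{k_C}.
\]
\end{lemma}

A star will denote evaluation at $\Sigma_H$. Note that $0<S^*<N^*$ and $B^*>0$.

\subsection{Local stability of the endemic equilibrium}
\label{sec:local}

We use the principle of linearized stability: an equilibrium of a continuously differentiable vector field is locally asymptotically stable if every eigenvalue of the Jacobian matrix at that point has negative real part (see, e.g., \cite{Perko}).

Choose $\theta\in[0,1]$ with $\theta(\alpha+d)=\alpha$, and count each individual with AIDS with weight $\theta$. Adding the equations of \eqref{eq:model} with weights $1,1,\theta,1$, we obtain
\begin{equation}
\label{eq:W}
\dot W=\Lambda-\mu W-(1-\theta)\rho I,\qquad\text{where } W=S+I+\theta A+C.
\end{equation}

\begin{theorem}
\label{thm:main}
For every $R_1>1$, the endemic equilibrium $\Sigma_H$ of \eqref{eq:model} is locally asymptotically stable.
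\end{theorem}

\begin{proof}
Suppose that the Jacobian matrix at $\Sigma_H$ has an eigenvalue $z$ with $\re z\ge0$. Let $(s,h,a,c)\in\mathbb{C}^4$ be an eigenvector, with entries in the order $S,I,A,C$. The equations for $A$, $C$ and $W$ are affine, and they give
\[
a=\frac{\rho h}{z+k_A},\qquad c=\frac{\phi h}{z+k_C},\qquad
s+h+\theta a+c=-\frac{(1-\theta)\rho h}{z+\mu}.
\]
Hence $h\ne0$, and we scale the eigenvector so that $h=I^*$. Since $0<\re\frac1{z+k}\le\frac1k$ for every $k>0$, the three formulas imply, in turn,
\begin{equation}
\label{eq:signs}
0\le\re a\le A^*,\qquad 0\le\re c\le C^*,\qquad \re s<0.
\end{equation}
Consequently the derivative of $\sigma=S/N$ along the eigenvector,
\[
\delta=\frac{(N^*-S^*)\,s-S^*(h+a+c)}{(N^*)^2},
\]
has negative real part. The linearized equation for $I$ is
\[
(z+k_I)I^*=\sigma^*B(I^*,a,c)+\alpha a+\omega c+B^*\delta.
\]
Take real parts. As $B$ is linear with non-negative coefficients, \eqref{eq:signs} and $\re\delta<0$ give
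\[
k_II^*\le(\re z+k_I)I^*<\sigma^*B^*+\alpha A^*+\omega C^*=k_II^*,
\]
where the last equality is $\dot I=0$ at $\Sigma_H$. This is a contradiction, so every eigenvalue has negative real part.
\end{proof}

\begin{remark}
The weight $\theta$ is what handles the AIDS-induced mortality. Using the equation for $N$ in place of \eqref{eq:W} would bring in the factor $1/((z+\mu)(z+k_A))$, whose real part changes sign in the right half-plane. In \eqref{eq:W} the loss from AIDS is counted on entry into the class $A$, and only the factor $1/(z+\mu)$ remains.
\end{remark}


\section{Final comments and future work}
\label{sec:final}

Theorem~\ref{thm:main} contains \cite[Theorem~3.8]{ST2015}. It also applies to the HIV-only sub-model with the parameter values of the simulations in \cite{ST2015}, for which $R_1\approx4.9$. Our argument is local, and it concerns the sub-model only: it says nothing about invasion of $\Sigma_H$ by TB. Silva and Torres conjectured in \cite[Section~2.1]{STprep} that $\Sigma_H$ is globally asymptotically stable when $d>0$. We do not settle this conjecture. Since \eqref{eq:W} holds along every solution of the nonlinear system, it may be of use there as well.


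\end{document}
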